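# Online Feedback Optimization for Monotone Systems with Coupled Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) of a monotone plant is known to converge for every controller gain under a steady-state small-gain condition, sign conditions on the cost, and box input constraints. We determine how far the box assumption can be relaxed, for affine steady-state output maps and squared-norm costs. The known condition remains valid on a compact convex input set if and only if the set is described by inequalities in at most two variables each. On any other set, some nonlinear monotone plant satisfies the condition and yet oscillates for all large gains. With $m$ inputs, strengthening the condition by the factor $(1+\sqrt m)/2$ restores convergence on every compact convex set. This factor is optimal when $m$ is a power of four, and asymptotically optimal in general.

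## I. Introduction

Online Feedback Optimization (OFO) [1] uses an optimization algorithm as a feedback controller, so that a plant settles at an optimal equilibrium. Its standard guarantees require the controller to be much slower than the plant [2], [3]. This requirement can be removed with a model-based estimator [4]. It can also be removed by a dominance condition that involves Lyapunov constants of the plant [5]. Both approaches allow general convex input constraints, but both need information on the transients.

Bianchi and Dörfler [6] showed that no such information is needed for monotone plants. They use the small-gain theorem of [7], [8] to certify convergence for every gain from steady-state data alone. For a plant with sensitivity $S$ and cost $\beta_u\|u\|^2+\beta_y\|y\|^2$, their condition is

$$\beta_u>\beta_y\|S\|^2. \tag{1}$$

They assume that the input set is a box, and describe this restriction as technical. It excludes shared budgets, balance equations and norm bounds.

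One may expect (1) to suffice on every convex set. The small-gain iteration of [6] remains a contraction, since projections are nonexpansive, and (1) does suffice for linear monotone plants. We show that this expectation is wrong.

*Contributions*: For a compact convex set $\mathcal U\subset\mathbb R^m$ with more than one point, let $c(\mathcal U)$ be the smallest factor on the right-hand side of (1) that makes the condition valid for all monotone plants with affine steady-state output map.

- We prove that $c(\mathcal U)=1$ exactly when $\mathcal U$ is described by two-variable inequalities (Theorem 1). Sufficiency extends to nonlinear steady-state maps and nonquadratic costs, under sign conditions (Theorem 3).
- We bound $c(\mathcal U)$ from below by constructing plants with at most $2m+3$ states. For these plants OFO converges at small gains, but oscillates from an open set of initial conditions at all large gains (Theorem 2).
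- We prove $c(\mathcal U)\le(1+\sqrt m)/2$, with a refinement for lower-dimensional sets (Theorem 4). The bound is attained when $m$ is a power of four, and the worst case is asymptotic to $\sqrt m/2$ (Corollary 1).
- For a box cut by a budget on the sum of the inputs, and $S=I$, the exact factor is $2-2/m$ (Theorem 5).

The closest negative result we know is [9], where delays cause oscillations once the small-gain condition fails. In our examples the small-gain iteration can be an arbitrarily strong contraction. On the positive side, the projection onto a convex set preserves order exactly when the set is a sublattice (see [10]). The class in Theorem 1 is strictly larger; for instance, it contains discs.

Several of our tools are borrowed. Theorem 3 combines the doubling of variables used for monotone systems [11] with the one used for two-variable inequalities [12]. Theorem 2 hides an oscillator in a monotone system, following an idea of Smale [13], and it parallels the necessity results of peak-to-peak robust control [14]. Theorem 4 uses a Popov-type multiplier, followed by a Cauchy–Schwarz estimate of the kind used for projection constants [15], [16].

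Section II states the problem. Section III gives the characterization and the counterexamples, and Section IV gives the convergence conditions. Section V works out examples, and Section VI lists open questions. The proofs are in the appendix.

### A. Notation and background

For vectors, inequalities, $\liminf$, $\limsup$, the minimum $\wedge$, the maximum $\vee$ and the positive part $(\cdot)_+$ are componentwise. The absolute value $|\cdot|$ of a vector or matrix is entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and its induced norm. The all-ones vector is $\mathbf 1$, the $i$-th basis vector is $\mathbf 1_i$, and $\operatorname{med}$ is the median of three numbers.

*Projected dynamical systems* [18]: For a closed convex set $\mathcal U$ and $u\in\mathcal U$, let $\mathrm N_{\mathcal U}(u)$ be the normal cone, and $\Pi_{\mathcal U}(u,v)$ the projection of $v$ onto the tangent cone. By Moreau's decomposition,

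$$\Pi_{\mathcal U}(u,v)=v-\nu,\qquad \nu\in \mathrm N_{\mathcal U}(u),\quad \langle \nu,v-\nu\rangle=0,\quad \|\nu\|\le\|v\|. \tag{2}$$

We denote by $P_u$ the orthogonal projector onto $\mathrm N_{\mathcal U}(u)^\perp$. For a polytope, this is the direction space of the smallest face containing $u$. Solutions are absolutely continuous, and differential relations hold almost everywhere.

*Monotone control systems* [7]: The system $\dot x=f(x,u)$, $y=g(x)$ is monotone if $g$ is nondecreasing and ordered initial states and inputs produce ordered states. For locally Lipschitz $f$, the latter property holds if each $f_i$ is nondecreasing in $u$ and in $x_j$, $j\ne i$ (Kamke's condition).

## II. Problem statement

The plant is

$$\dot x=f(x,u),\qquad y=g(x), \tag{3}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$. We keep the standing assumptions of [6], except for the shape of the input set.

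**Assumption 1.** The maps $f,g$ are locally Lipschitz, and (3) is monotone. For each constant input $u\in\mathbb R^m$, all solutions converge to a point $k_x(u)$. The map $k_x$ is continuous, and $k_y:=g\circ k_x$ has a locally Lipschitz Jacobian.

**Assumption 2.** The costs $\Phi_u:\mathbb R^m\to\mathbb R$ and $\Phi_y:\mathbb R^p\to\mathbb R$ have locally Lipschitz gradients. The set $\mathcal U\subset\mathbb R^m$ is compact and convex, with dimension $d\ge1$.

We write $\mathcal B$ for the smallest box containing $\mathcal U$. The goal is to solve

$$\min_{u\in\mathcal U}\ \tilde\Phi(u):=\Phi_u(u)+\Phi_y(k_y(u)) \tag{4}$$

with the OFO controller

$$\dot u=\Pi_{\mathcal U}(u,\alpha q(u,y)),\qquad q(u,y):=-\nabla\Phi_u(u)-\nabla k_y(u)^\top\nabla\Phi_y(y), \tag{5}$$

where $\alpha>0$ is the gain. We say that *OFO converges* if (4) has a unique minimizer $u^\star$ and every solution of (3), (5) in $\mathbb R^n\times\mathcal U$ tends to $(k_x(u^\star),u^\star)$.

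**Proposition 1.** *Under Assumptions 1 and 2, each initial condition in $\mathbb R^n\times\mathcal U$ gives a unique solution, which is global and bounded. With $a:=\liminf_{t\to\infty}u(t)$ and $b:=\limsup_{t\to\infty}u(t)$,*

$$k_y(a)\le\liminf_{t\to\infty} y(t)\le\limsup_{t\to\infty} y(t)\le k_y(b). \tag{6}$$

*If $a=b$, then $x(t)\to k_x(a)$ and $a$ is a critical point of (4).*

Our benchmark is the setting of [6, Cor. 1], with an offset $s$ that models a constant disturbance or reference:

$$k_y(u)=Su+s,\qquad \Phi_u(u)=\beta_u\|u\|^2,\qquad \Phi_y(y)=\beta_y\|y\|^2,\qquad \beta_u,\beta_y>0. \tag{7}$$

Monotonicity of the plant implies $S\ge0$ entrywise.

**Definition 1.** The *constraint factor* $c(\mathcal U)$ is the smallest $c\ge0$ with the following property. For all plants and costs that satisfy Assumption 1 and (7), with any $n$ and $p$, the inequality $\beta_u>c\,\beta_y\|S\|^2$ implies that OFO converges for every $\alpha>0$.

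In these terms, [6, Th. 1 and Lem. 2–4] show that $c(\mathcal U)\le1$ for boxes.

## III. OFO under coupled constraints

We call $\mathcal U$ *pairwise* if it is an intersection of closed half-spaces, possibly infinitely many, each involving at most two coordinates.

**Theorem 1.** *Let $\mathcal U$ be as in Assumption 2. Then $c(\mathcal U)\ge1$, with equality if and only if $\mathcal U$ is pairwise.*

Necessity rests on the following construction.

**Theorem 2.** *Let $\mathcal U$ be as in Assumption 2, let $\bar u\in\mathcal U$, and let $0<\beta_u<\beta_y\big\||P_{\bar u}|\big\|$. There is a plant that satisfies Assumption 1 and (7) with $S=I$, has at most $2m+3$ states and globally Lipschitz $f,g$, and has the following properties:*

*(i) The minimizer of (4) is $\bar u$, and OFO converges for all sufficiently small $\alpha$.*

*(ii) There are $\alpha_0>0$ and a nonempty relatively open set $\mathcal O\subset\mathbb R^n\times\mathcal U$ such that $u(t)$ has no limit, for every $\alpha\ge\alpha_0$ and every initial condition in $\mathcal O$.*

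*Consequently,*

$$c(\mathcal U)\ge\sup_{u\in\mathcal U}\big\||P_u|\big\|. \tag{8}$$

**Remark 1.** By (6), monotonicity bounds the range of each output in terms of the ranges of the inputs. It says nothing about when the extremes occur. A projector does not increase Euclidean lengths, but it can enlarge every coordinate range. For instance, $P=I-\mathbf 1\mathbf 1^\top/3$ maps $(1,-1,-1)$ to $(4/3,-2/3,-2/3)$. If a signal visits the six nonconstant sign patterns in turn, each coordinate of its projection reaches $\pm4/3$. The plant of Theorem 2 remembers such peaks and uses them to sustain the next cycle.

**Remark 2.** No linear monotone plant is a counterexample to (1). Indeed, under (7), the error $e=u-u^\star$ satisfies

$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-2\alpha\big(\beta_u\|e\|^2+\beta_y\langle Se,y-k_y(u^\star)\rangle\big).$$

A stable positive linear system has $L^2$ gain $\|S\|$ [19]. Thus (1) gives $e\in L^2$, and $e\to0$ because $\dot e$ is bounded.

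## IV. Sufficient conditions

Our convergence results go beyond (7). We use the condition of [6, Lem. 4], imposed on the bounding box, together with negative feedback.

**Assumption 3.** For $u\in\mathcal B$, the map $q(u,\cdot)$ is nonincreasing. On $\mathcal B\times\mathcal B$, the function

$$\tilde\Psi(u,\bar u):=\Phi_u(u)+k_y(u)^\top\nabla\Phi_y(k_y(\bar u))$$

is $\mu$-strongly convex in $u$, and $\nabla_u\tilde\Psi$ is $\ell$-Lipschitz in $\bar u$, with $\mu>\ell$.

Under (7), we can take $\mu=2\beta_u$ and $\ell=2\beta_y\|S\|^2$, so (1) implies Assumption 3.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\mathcal U$ be pairwise. Suppose that, on $\mathcal B\times\mathbb R^p$, each $q_i$ is nondecreasing in $u_j$ for all $j\ne i$. Then OFO converges for every $\alpha>0$.*

The sign conditions on $q$ hold in both cases of [6, Lem. 2], and in particular under (7). To treat arbitrary sets, define

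$$\lambda(\delta,m):=\frac{\delta+\sqrt{\delta(m-\delta)(m-1)}}{m},\qquad \Lambda(d,m):=\max_{\delta\in[1,d]}\lambda(\delta,m).$$

The function $\lambda(\cdot,m)$ is concave and at most $\sqrt\delta$. It equals $1$ at $\delta=1$, and attains its maximum $(1+\sqrt m)/2$ at $\delta=(m+\sqrt m)/2$.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $k_y$ be affine. If $\mu>\Lambda(d,m)\,\ell$, then OFO converges for every $\alpha>0$. In particular,*

$$c(\mathcal U)\le\Lambda(d,m)\le\min\Big\{\sqrt d,\ \frac{1+\sqrt m}{2}\Big\}. \tag{9}$$

The bounds (8) and (9) meet for a classical family of subspaces. We call a subspace of $\mathbb R^m$, $m\ge2$, *equiangular* if its orthogonal projector has constant diagonal and off-diagonal entries of constant modulus. These projectors are the Gram matrices of equiangular tight frames.

**Corollary 1.** *Let $c_m$ be the supremum of $c(\mathcal U)$ over all $\mathcal U\subset\mathbb R^m$ as in Assumption 2.*

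*(i) If the affine hull of $\mathcal U$ is parallel to an equiangular subspace of dimension $d\le(m+\sqrt m)/2$, then $c(\mathcal U)=\lambda(d,m)$.*

*(ii) If $m$ is a power of four, then $c_m=(1+\sqrt m)/2$, and a polytope attains this value.*

*(iii) As $m\to\infty$, $c_m/\sqrt m\to1/2$.*

**Remark 3.** The maximum of $\big\||P|\big\|$ over orthogonal projectors of rank $d$ is the maximal relative projection constant of $d$-dimensional subspaces of $\ell_\infty^m$ [17]. König, Lewis and Lin [15] bounded it by $\lambda(d,m)$. Theorem 4 shows that, for $d\le(m+\sqrt m)/2$, the same bound governs a nonlinear dynamical system whose trajectories can move between faces or along curved boundaries.

For a single budget, there is a dimension-free condition. It uses $\|S^\top S\|_\infty$, which is at least $\|S\|^2$, with equality when $S^\top S$ has constant row sums.

**Theorem 5.** *Let Assumptions 1 and 2 and (7) hold, with $m\ge2$ and $\mathcal U=\{u\in\mathcal B_0:\kappa_1\le\mathbf 1^\top u\le\kappa_2\}$ for a box $\mathcal B_0$. If*

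$$\beta_u>\Big(2-\frac2m\Big)\beta_y\|S^\top S\|_\infty,$$

*then OFO converges for every $\alpha>0$. If one of the hyperplanes $\mathbf 1^\top u=\kappa_i$ meets the interior of $\mathcal B_0$, the constant $2-2/m$ cannot be lowered, even for $S=I$.*

**Remark 4.** In [6, Rem. 4], convergence is enforced by regularization, that is, by increasing $\beta_u$. With $S=I$, the controller cancels the fraction $\beta_y/(\beta_u+\beta_y)$ of a small disturbance change along unconstrained directions. A design valid for all monotone plants, offsets and gains can therefore cancel at most the fraction $1/(1+c(\mathcal U))$. This is $1/2$ on a box, but only $2/(3+\sqrt m)$ on the polytope of Corollary 1(ii).

## V. Examples

### A. Two-variable couplings

Consider inverters whose active and reactive powers are limited by $u_{2i-1}^2+u_{2i}^2\le1$. A product of discs is pairwise. It remains so after adding constraints such as $|u_i-u_j|\le\kappa$ or $u_i+u_j\le\kappa$. Hence (1) is valid on these sets for any number of devices.

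### B. Resource allocation

Let $\mathcal U=\{u\in\mathbb R^3:u\ge0,\ \mathbf 1^\top u=1\}$. The subspace $\mathbf 1^\perp$ is equiangular, so $c(\mathcal U)=\lambda(2,3)=4/3$.

Take $S=I$, $\beta_u=5$ and $\beta_y=4$. Then (1) holds, and the small-gain iteration of [6] is the contraction $u\mapsto\operatorname{proj}_{\mathcal U}(-0.8(u+s))$. Nevertheless, Theorem 2 gives a plant with at most nine states that oscillates for all large gains. For the same plant, OFO converges on every box and for every gain.

In $\mathbb R^4$, the probability simplex and the Euclidean ball both have a point where $P_u=I-\mathbf 1\mathbf 1^\top/4$. By (8) and (9), both have constraint factor exactly $3/2$.

## VI. Research directions

We identified the input sets on which condition (1) is valid, and the asymptotic worst-case loss on the other sets. We have no formula for $c(\mathcal U)$ in general. Theorem 1 gives $c_1=c_2=1$, but for three inputs we only prove $4/3\le c_3\le(1+\sqrt3)/2$. We also do not know whether Theorem 5 holds with $\|S\|^2$ in place of $\|S^\top S\|_\infty$. Finally, our plants are designed to be adversarial, and narrower classes, such as mass-action networks, might admit smaller factors.

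## Appendix

Throughout, $a$ and $b$ are the limits in Proposition 1, and $o(1)$ refers to large times. Under Assumption 3, $\nabla\tilde\Phi(u)=\nabla_u\tilde\Psi(u,u)$ is $(\mu-\ell)$-strongly monotone, so the only critical point of (4) is its minimizer. To prove convergence in Theorems 3–5, it therefore suffices to show that $a=b$.

### A. Proof of Proposition 1

We argue as in [6, Prop. 1]. The closed loop is a projected system with a locally Lipschitz field, so it has unique local solutions [18]. The state $x(t)$ lies between the solutions driven by the lowest and highest corners of $\mathcal B$. These converge, so the closed-loop solution is bounded and global.

For $\epsilon>0$, we eventually have $a-\epsilon\mathbf 1\le u(t)\le b+\epsilon\mathbf 1$. From then on, $x(t)$ lies between two solutions that converge to $k_x(a-\epsilon\mathbf 1)$ and $k_x(b+\epsilon\mathbf 1)$. Applying $g$ and letting $\epsilon\to0$ gives (6).

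If $a=b$, the same comparison gives $x(t)\to k_x(a)$. For $u'\in\mathcal U$, (2) yields

$$\tfrac12\tfrac d{dt}\|u-u'\|^2\le\alpha\langle q(u,y),u-u'\rangle\ \to\ \alpha\langle\nabla\tilde\Phi(a),u'-a\rangle .$$

The limit cannot be negative, so $a$ is a critical point. ∎

### B. Proof of Theorem 1

We use Theorems 2 and 3, which are proved independently below. Let $V$ be the direction space of the affine hull of $\mathcal U$. At a relative interior point, $P_u$ projects onto $V\neq\{0\}$, so (8) gives $c(\mathcal U)\ge1$. If $\mathcal U$ is pairwise, Theorem 3 gives $c(\mathcal U)\le1$. For the converse we need an elementary fact.

**Lemma 1.** *If $P$ is an orthogonal projector with $\big\||P|\big\|\le1$, then its range has a basis of vectors with disjoint supports.*

*Proof.* Join $i$ and $j$ when $P_{ij}\ne0$. The connected components split $P$ into diagonal blocks, each of which is a projector. Let $z\ne0$ be in the range of a block $P_0$. Then $|z|\le|P_0||z|$, and the norm bound forces equality. Hence $z_i=0$ implies $z_j=0$ for all neighbors $j$ of $i$, so $z$ has no zero entry. A subspace of dimension two or more contains a nonzero vector with a zero entry. Each block therefore has rank at most one. ∎

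Suppose $c(\mathcal U)=1$. By (8), Lemma 1 applies to every $P_u$. In particular, $V$ has an orthonormal basis $v^1,\dots,v^d$ with disjoint supports. Choose an index $i_k$ in the support of each $v^k$.

On the affine hull of $\mathcal U$, each coordinate in the support of $v^k$ is an affine function of $u_{i_k}$, and so is $\langle v^k,u\rangle$. The coordinates outside all the supports are constant. These relations describe the affine hull by equations in at most two variables.

Within its affine hull, $\mathcal U$ is the intersection of its supporting half-spaces at the relative boundary points where the supporting hyperplane is unique [20, Th. 18.8]. Let $u$ be such a point, with normal $h\in V\setminus\{0\}$. The range of $P_u$ is $V\cap h^\perp$, and it has a basis of $d-1$ vectors with disjoint supports.

Each of these basis vectors is a combination of the $v^k$, and no $v^k$ occurs in two of them. Thus at least $d-2$ of them are multiples of a single $v^k$. Since $h$ is orthogonal to these, it is a combination of at most two of the $v^k$. On the affine hull, the supporting inequality at $u$ then involves at most two of the coordinates $u_{i_k}$. Hence $\mathcal U$ is pairwise. ∎

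### C. Proof of Theorem 2

Write $P=P_{\bar u}$, $\gamma=\beta_y/\beta_u$ and $\gamma\big\||P|\big\|=1+5\theta$, so that $\theta>0$. By the Perron–Frobenius theorem, there is a unit vector $r\ge0$ with $|P|r=\big\||P|\big\|\,r$. Let $\mathcal I$ be its support, and relabel so that $1\in\mathcal I$.

The eigenvalue equation shows that $P_{ij}=0$ for $i\in\mathcal I$, $j\notin\mathcal I$. It also shows that the first row of $P$ is nonzero, so $P_{11}>0$. For $j\in\mathcal I$, define $\xi^j\in\mathbb R^m$ by $\xi^j_i=\operatorname{sign}(P_{ji})\,r_i$. Then

$$\gamma[P\xi^j]_j=(1+5\theta)r_j. \tag{10}$$

The parameters $\bar\nu\in\mathrm N_{\mathcal U}(\bar u)$, $\epsilon>0$ and $K\ge1$ are fixed later, independently of $\alpha$. We use a scaled input $e$ and a scaled output $\eta$, defined by

$$u=\bar u+\epsilon e,\qquad y=-(\bar u+\epsilon\bar\nu)/\gamma+\epsilon\eta .$$

Set $\mathcal U_\epsilon=(\mathcal U-\bar u)/\epsilon$ and $\hat\alpha=2\alpha\beta_u$. For $S=I$, the controller becomes

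$$\dot e=\hat\alpha(\bar\nu-e-\gamma\eta-\nu),\qquad \nu\in\mathrm N_{\mathcal U_\epsilon}(e), \tag{11}$$

with $\nu$ as in (2).

*Step 1: The plant.* Decompose $z\in\mathbb R^3$ as $z=\zeta+\sigma\mathbf 1$, with $\zeta\perp\mathbf 1$. Let $J$ be a rotation by $\pi/2$ of the plane $\mathbf 1^\perp$, and let $\mathcal A=\{\zeta: r_1/4<\|\zeta\|<r_1/2\}$.

Take a closed Lipschitz curve in the box $[-r,r]$ through all the points $\pm\xi^j$. Parametrize it by the polar angle of $\zeta$, and multiply by a radial cutoff equal to one on $\mathcal A$. This gives a globally Lipschitz map $Y:\mathbf 1^\perp\to[-r,r]$. On $\mathcal A$, it depends only on the angle and takes all the values $\pm\xi^j$.

For a vector $\kappa\ge0$ supported on $\mathcal I$, define

$$w(z)=Y(\zeta)+\sigma\kappa,\qquad \omega_k(z,e_1)=[\zeta+J\zeta]_k+e_1+\gamma[Pw(z)]_1 .$$

Note that $\sigma$ grows at rate $1/3$ in each coordinate of $z$. Choose the $\kappa_j$, $j\in\mathcal I$, so large that $w$ is nondecreasing. Since $P_{11}>0$, we can then increase $\kappa_1$ until each $\omega_k$ is nondecreasing as well.

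With $\psi(v)=\max\{Kv,v/K\}$, the plant is

$$\begin{aligned}
\dot x^+_j&=\psi(e_j-x_j^+),\qquad \dot x_j^-=-\psi(x_j^--e_j), && j\in\mathcal I,\\
\dot z_k&=-z_k+\operatorname{med}\big(x_1^-,\omega_k(z,e_1),x_1^+\big), && k=1,2,3,\\
\eta_j&=\operatorname{med}\big(x_j^-,w_j(z),x_j^+\big), && j\in\mathcal I,\\
\dot\chi_j&=-\chi_j+e_j,\qquad \eta_j=\chi_j, && j\notin\mathcal I .
\end{aligned}$$

The states $x_j^\pm$ are leaky peak detectors. We view $\chi$ as a vector of $\mathbb R^m$ that vanishes on $\mathcal I$.

The plant has at most $2m+3$ states and is globally Lipschitz. It is monotone by Kamke's condition. For constant $e$, the states $x_j^\pm$ and $\chi_j$ tend to $e_j$. A median lies between its first and third arguments, so $z\to e_1\mathbf 1$ and $\eta\to e$. Thus Assumption 1 and (7) hold with $S=I$. Moreover, $-\nabla\tilde\Phi(\bar u)=2\beta_u\epsilon\bar\nu\in\mathrm N_{\mathcal U}(\bar u)$, so $\bar u$ is the unique minimizer.

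*Step 2: A region where the medians are inactive.* Let $\Delta=e+\gamma P\eta$. Fix $\delta>0$ with

$$2\delta\big(1+(1+\gamma)\|\kappa\|\big)\le\min\{\theta,1/4\}\,\min_{j\in\mathcal I}r_j .$$

Let $\mathcal R$ be the relatively open set of closed-loop states where

$$\zeta\in\mathcal A,\qquad |\sigma|,\ \|\chi\|,\ \|\Delta\|<2\delta,\qquad \pm x_j^\pm>(1+\theta)r_j\quad(j\in\mathcal I).$$

In $\mathcal R$ we have $|w_j|\le(1+\theta)r_j$, so $\eta=w+\chi$. By the block structure of $P$, it follows that $\omega_k=[\zeta+J\zeta]_k+\Delta_1$. Hence $|\omega_k|\le r_1/\sqrt2+r_1/4<r_1$, and every median returns its middle argument. Therefore, in $\mathcal R$,

$$\dot\zeta=J\zeta,\qquad \dot\sigma=-\sigma+\Delta_1,\qquad \dot\chi=-(I+\gamma P)\chi+\Delta', \tag{12}$$

where $\Delta'$ is $\Delta$ with its entries in $\mathcal I$ set to zero. We also have

$$\big|e_j+\gamma[PY(\zeta)]_j\big|\le\theta r_j,\qquad j\in\mathcal I. \tag{13}$$

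These formulas give a constant $L\ge1$, independent of $\bar\nu,\epsilon,K,\alpha$, such that $\|e\|,\|\eta\|,\|\dot\eta\|\le L$ along solutions in $\mathcal R$.

*Step 3: The controller tracks $-\gamma P\eta$.* The cone $\mathrm N_{\mathcal U}(\bar u)$ spans $\ker P$. By scaling a point of its relative interior, choose $\bar\nu$ such that $\bar\nu+v\in\mathrm N_{\mathcal U}(\bar u)$ for all $v\in\ker P$ with $\|v\|\le\gamma L$.

As $\epsilon\downarrow0$, the sets $\mathcal U_\epsilon$ increase. The closure of their union is the tangent cone at $\bar u$, which contains $\operatorname{ran}P$. By Dini's theorem,

$$h_\epsilon:=\max\{\operatorname{dist}(v,\mathcal U_\epsilon):v\in\operatorname{ran}P,\ \|v\|\le\gamma L\}\to0 .$$

Fix $\epsilon$ with $h_\epsilon<\delta$ and $h_\epsilon\big(\|\bar\nu\|+(1+\gamma)L\big)\le\delta^2/2$.

In $\mathcal R$, (11) reads $\dot e=\hat\alpha(\nu^0-\Delta-\nu)$, where $\nu^0=\bar\nu-\gamma(I-P)\eta\in\mathrm N_{\mathcal U}(\bar u)$. We have

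$$\langle\nu^0,\Delta\rangle=\langle\nu^0,e\rangle\le0,\qquad -\langle\nu,\Delta\rangle=\langle\nu,-\gamma P\eta-e\rangle\le\|\nu\|h_\epsilon\le\delta^2/2 .$$

Hence, for all $\hat\alpha\ge4\gamma L/\delta$,

$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le\hat\alpha\big(\delta^2/2-\|\Delta\|^2\big)+2\delta\gamma L\le\hat\alpha\big(\delta^2-\|\Delta\|^2\big). \tag{14}$$

This bound on $\hat\alpha$ defines $\alpha_0$.

*Step 4: The oscillation persists.* Put $M_j=(1+3\theta)r_j$. Define $\mathcal O\subset\mathcal R$ by

$$\zeta\in\mathcal A,\qquad |\sigma|,\ \|\chi\|,\ \|\Delta\|<\delta,\qquad \pm x_j^\pm>M_j\quad(j\in\mathcal I).$$

This set is relatively open. It is nonempty: take $\sigma=0$ and $\chi=0$, so that $\|\eta\|\le1$, and use $h_\epsilon<\delta$ to choose $e\in\mathcal U_\epsilon$.

Let $\alpha\ge\alpha_0$, and consider a solution starting in $\mathcal O$, up to its first exit from $\mathcal R$. By (14) and (12), $\|\Delta\|$, $|\sigma|$ and $\|\chi\|$ stay at most $\delta$, and $\zeta$ rotates with period $2\pi$.

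By (10), (13) and the Lipschitz continuity of $Y$, there is $\tau\in(0,1)$, independent of $K$, $\alpha$ and the initial condition, with the following property. For each $j\in\mathcal I$, we have $e_j\ge M_j$ on time windows of length $\tau$ that recur with period $2\pi$. The same holds for the inequality $e_j\le-M_j$.

Consider the deficit $D=(M_j-x_j^+)_+$. It satisfies $D(0)=0$, $D\le M_j$ and $\dot D\le(M_j+L)/K$. On the windows where $e_j\ge M_j$, it also satisfies $\dot D\le-KD$. Every time lies less than $2\pi+1<8$ after time zero or after the end of a complete window. Therefore

$$D\le M_j\exp(-K\tau)+8(M_j+L)/K .$$

Fix $K$ so that the right-hand side is at most $\theta r_j$ for all $j\in\mathcal I$. Then $x_j^+\ge(1+2\theta)r_j$, and symmetrically $x_j^-\le-(1+2\theta)r_j$.

The solution thus stays in a closed subset of $\mathcal R$, so it never exits. In every period, $e_1$ reaches both $M_1$ and $-M_1$. This proves (ii).

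*Step 5: Small gains.* Consider any solution, and let $E=\eta-e$. Each $|E_j|$ is bounded by a sum of at most two terms of the form $\phi=|x_j^\pm-e_j|$ or $\phi=|\chi_j-e_j|$. Every such term satisfies $\dot\phi\le-\phi/K+|\dot e_j|$. Writing $\|\cdot\|_T$ for the norm of $L^2(0,T)$, we get $\|E\|_T\le C+2K\|\dot e\|_T$, with $C$ independent of $T$.

By (2) and (11),

$$\|\dot e\|^2=-\hat\alpha\frac d{dt}\Big(\frac{1+\gamma}2\|e\|^2-\langle\bar\nu,e\rangle\Big)-\hat\alpha\gamma\langle E,\dot e\rangle .$$

If $2K\gamma\hat\alpha<1$, integrating this identity gives $\dot e\in L^2(0,\infty)$. Hence each $\phi$ tends to zero, and so does $E$. Finally, (11) gives

$$\tfrac12\tfrac d{dt}\|e\|^2\le\hat\alpha\big(-(1+\gamma)\|e\|^2+\gamma\|E\|\|e\|\big),$$

so $e\to0$. With Proposition 1, this proves (i). ∎

### D. Proof of Theorem 3

*Step 1: Doubling the set.* Write $\mathcal U$ as the set of $u\in\mathcal B$ that satisfy a family of inequalities $h_iu_i+h_ju_j\le\kappa$, with $i\ne j$ and $h_ih_j\neq0$. Let $\hat{\mathcal U}$ consist of the pairs $(A,B)\in\mathcal B\times\mathcal B$ such that, for each of these inequalities,

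$$\begin{aligned}
&h_iA_i+h_jA_j\le\kappa,\quad h_iB_i+h_jB_j\le\kappa &&\text{if } h_ih_j<0,\\
&h_iA_i+h_jB_j\le\kappa,\quad h_iB_i+h_jA_j\le\kappa &&\text{if } h_ih_j>0 .
\end{aligned}$$

The set $\hat{\mathcal U}$ is compact, convex and invariant under swapping $A$ and $B$. It contains $(u,u)$ for all $u\in\mathcal U$. Adding the two inequalities in each row shows that $(A+B)/2\in\mathcal U$ whenever $(A,B)\in\hat{\mathcal U}$.

Moreover, if $(A,B)$ and $(A',B')$ belong to $\hat{\mathcal U}$, so do

$$(A\wedge A',B\vee B')\quad\text{and}\quad(A\vee A',B\wedge B'). \tag{15}$$

Indeed, in each defining inequality, one term becomes the maximum of its two values and the other becomes the minimum. Their sum is at most one of the two original sums.

*Step 2: A smaller box.* Let $(A,B)$ minimize $\tilde\Psi(A,b)+\tilde\Psi(B,a)$ over $\hat{\mathcal U}$. Put $q_A=q(A,k_y(b))$ and $q_B=q(B,k_y(a))$. Optimality gives

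$$\langle q_A,A'-A\rangle+\langle q_B,B'-B\rangle\le0\qquad\forall(A',B')\in\hat{\mathcal U}. \tag{16}$$

Taking $(A',B')=(B,A)$ and using Assumption 3, we get

$$0\ge\langle q_A-q_B,B-A\rangle\ge\mu\|B-A\|^2-\ell\|b-a\|\|B-A\| .$$

Hence $\|B-A\|\le(\ell/\mu)\|b-a\|$.

*Step 3: The input approaches this box.* Let $\xi=(u-B)_+$ and $\chi=(A-u)_+$. By (15) with $(A',B')=(u,u)$, both $(A-\chi,B+\xi)$ and $(u+\chi,u-\xi)$ belong to $\hat{\mathcal U}$.

The first point and (16) give $\langle q_B,\xi\rangle-\langle q_A,\chi\rangle\le0$. The second gives $u+(\chi-\xi)/2\in\mathcal U$, so $\langle\nu,\xi-\chi\rangle\ge0$ for all $\nu\in\mathrm N_{\mathcal U}(u)$. Thus $W=\frac12(\|\xi\|^2+\|\chi\|^2)$ satisfies

$$\dot W=\langle\xi-\chi,\dot u\rangle\le\alpha\langle\xi,q(u,y)-q_B\rangle-\alpha\langle\chi,q(u,y)-q_A\rangle .$$

We have $u\le B+\xi$, with equality in every coordinate $i$ where $\xi_i>0$. For such $i$, (6) and the sign conditions give $q_i(u,y)\le q_i(B+\xi,k_y(a))+o(1)$. Strong convexity then yields $\langle\xi,q(u,y)-q_B\rangle\le-\mu\|\xi\|^2+o(1)$.

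Similarly, $\chi_i>0$ implies $q_i(u,y)\ge q_i(A-\chi,k_y(b))-o(1)$. Therefore $-\langle\chi,q(u,y)-q_A\rangle\le-\mu\|\chi\|^2+o(1)$.

It follows that $\dot W\le-2\alpha\mu W+o(1)$, so $W\to0$ and $A\le a\le b\le B$. By Step 2, $\|b-a\|\le(\ell/\mu)\|b-a\|$, and hence $a=b$. ∎

### E. Proof of Theorem 4

*Step 1: Centering.* Rescale time so that $\alpha\mu=1$, and let $S=\nabla k_y$. The controller reads $\dot u=v(y)-\nabla\Phi_u(u)/\mu-\nu$, where $v(y)=-S^\top\nabla\Phi_y(y)/\mu$ is nonincreasing. Define

$$v^0=\frac{v(k_y(a))+v(k_y(b))}2,\qquad \rho=\frac{v(k_y(a))-v(k_y(b))}2\ge0,\qquad \tilde v=v(y)-v^0 .$$

By (6) and Assumption 3,

$$|\tilde v(t)|\le\rho+o(1),\qquad 2\|\rho\|\le(\ell/\mu)\|b-a\|. \tag{17}$$

Let $u^0$ minimize the $1$-strongly convex function $G(u)=\Phi_u(u)/\mu-\langle v^0,u\rangle$ over $\mathcal U$. Put $e=u-u^0$ and $F(u)=G(u)-G(u^0)-\frac12\|e\|^2$. On $\mathcal U$, the function $F$ is convex and nonnegative, and $F(u^0)=0$.

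*Step 2: A multiplier inequality.* The bounded signal $w=\dot e+e$ satisfies $\tilde v-w=\nabla F(u)+\nu$. We have $\langle\nu,\dot e\rangle=0$, $\langle\nu,e\rangle\ge0$ and $\langle\nabla F(u),e\rangle\ge F(u)$. Therefore

$$\langle\tilde v-w,w\rangle\ge\dot F+F .$$

Let $\mathsf M_T[\phi]=\int_0^T\exp(t-T)\phi(t)\,dt$. Then $\mathsf M_T[\dot F+F]=F(u(T))+o(1)$, and $F\ge0$. With (17), we obtain

$$e(T)=\mathsf M_T[w]+o(1),\qquad \mathsf M_T\big[\|w\|^2\big]\le\mathsf M_T\big[\langle\rho,|w|\rangle\big]+o(1). \tag{18}$$

*Step 3: One coordinate.* Let $P$ be the orthogonal projector onto the direction space of the affine hull of $\mathcal U$. Since $w\in\operatorname{ran}P$, we have $w_i^2\le P_{ii}\|w\|^2$.

Fix $i$, and let $h_i=\limsup|e_i(t)|$. Choose times $T\to\infty$ along which $|e_i(T)|\to h_i$, $\mathsf M_T[w_i^2]\to X^2$ and $\mathsf M_T[\|w\|^2]\to Z^2$, with $X,Z\ge0$. By (18) and Cauchy–Schwarz,

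$$h_i\le X,\qquad Z^2\le\rho_iX+\sqrt{\|\rho\|^2-\rho_i^2}\,\sqrt{Z^2-X^2}.$$

Set $Q_i=X^2/Z^2$, or $Q_i=0$ if $Z=0$. Then $0\le Q_i\le P_{ii}$ and

$$h_i\le Q_i\rho_i+\sqrt{Q_i(1-Q_i)\big(\|\rho\|^2-\rho_i^2\big)}. \tag{19}$$

*Step 4: Summing over coordinates.* We claim that $\|h\|\le\Lambda(d,m)\|\rho\|$. This is clear if $\rho=0$, so by homogeneity assume $\|\rho\|=1$. Let $r\ge0$ be a unit vector, and put

$$z_i=r_i\rho_i,\qquad \theta=\sum_iz_i\in[0,1],\qquad \delta=\sum_iQ_i\le\operatorname{tr}P=d .$$

By (19) and Cauchy–Schwarz,

$$\langle r,h\rangle\le\langle Q,z\rangle+\sqrt{\delta-\|Q\|^2}\,\sqrt{1-\|z\|^2}.$$

The right-hand side equals $\delta\theta/m$ plus the inner product of the vectors

$$\Big(Q-\tfrac\delta m\mathbf 1,\ \sqrt{\delta-\|Q\|^2}\Big)\quad\text{and}\quad\Big(z-\tfrac\theta m\mathbf 1,\ \sqrt{1-\|z\|^2}\Big).$$

Their squared norms are $\delta-\delta^2/m$ and $1-\theta^2/m$. Write $\delta=m\sin^2\phi$ and $\theta=\sqrt m\sin\phi'$, with $\phi,\phi'\in[0,\pi/2]$. Then

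$$\langle r,h\rangle\le\frac{\delta\theta}m+\sqrt{\Big(\delta-\frac{\delta^2}m\Big)\Big(1-\frac{\theta^2}m\Big)}=\sqrt\delta\,\cos(\phi-\phi').$$

If $\delta\le1$, this is at most $1$. If $\delta\ge1$, then $\phi'\le\arcsin(1/\sqrt m)\le\phi$. The expression is then largest at $\theta=1$, where it equals $\lambda(\delta,m)$. This proves the claim.

Finally, $0\le b-a\le2h$. By (17), $\|b-a\|\le\Lambda(d,m)(\ell/\mu)\|b-a\|$, so $a=b$. ∎

### F. Proof of Corollary 1

A symmetric nonnegative matrix with constant row sums has norm equal to that sum.

(i) Let $P$ be the projector onto the equiangular subspace. From $\operatorname{tr}P=d$ and $P^2=P$, we get $P_{ii}=d/m$ and $P_{ij}^2=d(m-d)/(m^2(m-1))$ for $i\ne j$. The row sums of $|P|$ are thus $\lambda(d,m)$, which equals $\Lambda(d,m)$ in the stated range. Apply (8) at a relative interior point, and then (9).

(ii) Every nonzero orthogonal projector $P$ occurs in (8), at the origin of the polytope $[-1,1]^m\cap\operatorname{ran}P$. For $m=4^k$, let $H$ be the $k$-th Kronecker power of $2I_4-\mathbf 1\mathbf 1^\top$. This symmetric matrix has entries $\pm1$ and unit diagonal, and $H^2=mI$. Hence $P=(I+H/\sqrt m)/2$ is an orthogonal projector. The row sums of $|P|$ equal $(1+\sqrt m)/2$, which matches (9).

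(iii) For $m\ge6$, let $m'\le m$ be the largest integer such that $m'-1$ is a prime congruent to $1$ modulo $4$. By [21], there is a symmetric matrix $C$ of order $m'$ with zero diagonal, off-diagonal entries $\pm1$, and $C^2=(m'-1)I$. Padding the projector $(I+C/\sqrt{m'-1})/2$ with zeros gives $c_m\ge(1+\sqrt{m'-1})/2$. The prime number theorem in arithmetic progressions gives $m'/m\to1$. Together with (9), this proves the claim. ∎

### G. Proof of Theorem 5

We use Step 1 of Appendix E. Under (7), it gives

$$\dot e=\tilde v-e-(\nu-\nu^0),\qquad \nu^0=v^0-u^0\in\mathrm N_{\mathcal U}(u^0),\qquad 2\rho=\frac{\beta_y}{\beta_u}S^\top S(b-a).$$

Choose $c\in(2-2/m,2)$ with $\beta_u>c\beta_y\|S^\top S\|_\infty$. Let $W$ be the maximum of all the terms $(e_i-e_j)/2$ and $\pm e_i/c$. When $W>0$, we assign a direction $h$ to each term that attains the maximum:

- If $W=(e_i-e_j)/2$, then $e_i\ge(2-c)W>0$, and similarly $e_j<0$. Take $h=\mathbf 1_i-\mathbf 1_j$.
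- If $W=e_i/c$, then $e_j\ge(c-2)W$ for all $j$, so $\mathbf 1^\top e\ge(mc-2m+2)W>0$. Take $h=\mathbf 1_i$.
- If $W=-e_i/c$, then symmetrically $\mathbf 1^\top e<0$. Take $h=-\mathbf 1_i$.

In each case, $u-\epsilon h$ and $u^0+\epsilon h$ belong to $\mathcal U$ for small $\epsilon>0$. This is because each coordinate, and the sum of the coordinates, stays between its values at $u$ and $u^0$. Hence $\langle\nu-\nu^0,h\rangle\ge0$.

Since $c>1$, it follows that $\dot W\le-W+\|\tilde v\|_\infty$ whenever $W>0$. By (17), $\limsup\|e\|_\infty\le c\|\rho\|_\infty$. Thus

$$\|b-a\|_\infty\le c\,\frac{\beta_y}{\beta_u}\|S^\top S\|_\infty\|b-a\|_\infty,$$

and $a=b$.

For sharpness, take $\bar u$ on one of the two hyperplanes and in the interior of $\mathcal B_0$. Then $P_{\bar u}=I-\mathbf 1\mathbf 1^\top/m$, and the row sums of $|P_{\bar u}|$ equal $2-2/m$. Theorem 2 completes the proof. ∎
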